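# A SHORT PROOF OF RISSANEN'S LOWER BOUND

Claude

*Autonomous unpublished manuscript*

Suppose that a class of random processes is indexed by $k$ real parameters, and that these can be estimated to within $(\log n)/\sqrt n$ from $n$ observations with probability tending to one. Rissanen's lower bound says that any code defined by a random process then has a mean excess length of at least $(k/2-o(1))\log n$, for Lebesgue almost every parameter value. We prove this from one application of Tonelli's theorem and the inequality $\log y\ge 1-1/y$. The compactness, uniformity and summability assumptions of the original theorem are not needed. When the error probabilities of the estimates are uniformly summable, the same computation also gives a remainder of order $\log\log n$, both in the mean and for almost all samples.

*Key words and phrases.* Stochastic complexity, minimum description length, universal coding, redundancy.

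**1. Introduction.** The minimum description length principle judges a class of models by how briefly it lets us describe the data. For this to be a judgment of the class, rather than of a particular coding scheme, one must know how well any scheme could do. Theorem 1 of Rissanen (1986) gives the answer. If $k$ parameters can be estimated at about the rate $1/\sqrt n$, then a code defined by a random process must asymptotically pay $(k/2)\log n$ for not knowing them, except at a null set of parameter values. The bound holds for all large $n$ outside a single null set, and applications such as Grünwald and Kotłowski (2010) use it in this form.

It is the passage to all large $n$ that makes the original proof long. Rissanen (1984) had obtained the bound outside a set which depends on $n$ and whose volume tends to zero. To reach a fixed null set, the 1986 proof builds maximal packings of the parameter space recursively, one for each sample size, and compares the associated sets of strings of different lengths.

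Later treatments have simplified the estimate at a single sample size. Merhav and Feder (1995) and Feder and Merhav (1996) show by averaging over the parameter that few sources can have a redundancy much below the capacity of the class, or below that of a mixture code. The value $(k/2)\log n$ must then be supplied by a separate argument. Barron and Hengartner (1998) and Csiszár and Shields (2004) give short proofs of almost everywhere versions with a limit superior in place of the limit inferior. We describe these works only in outline, and the last two from recollection; nothing below depends on them. Example 1 shows that the limit inferior cannot follow from estimates that treat each sample size separately.

The main contribution of this paper is a proof of the full theorem that takes one identity and one inequality. It uses no packing or covering, no mixture code or capacity, and no property of the Kullback–Leibler distance beyond its definition. The second contribution is a sharper conclusion under Rissanen's own summability assumption, valid also for almost all samples.

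The ingredients are all old. The sets of typical strings and the logarithmic inequality occur in Rissanen's proof. Our inequality (A.2) is an elementary case of the variational bound associated with Donsker and Varadhan (1975). Integrating over the parameter is the idea of Merhav and Feder, and integration followed by passage to a subsequence is classical in the study of superefficiency; see Bahadur (1964). What we offer is their arrangement, which gives the shortest proof of the full theorem that we know.

**2. Models and code lengths.** Write $x^n=x_1,\ldots,x_n$ for a string of observations. Densities are taken with respect to products of a fixed $\sigma$-finite measure, so that discrete and continuous data are both covered. Probability densities $g(x^n)$, $n=1,2,\ldots$, *define a random process* if they satisfy the compatibility conditions

$$\int g(x^n,y)\,dy=g(x^n). \tag{2.1}$$

We write $Q$ for the law of this process. By (2.1), an event determined by the first $m$ observations has the same probability whether it is computed from $g(x^m)$ or from $g(x^n)$, $n\ge m$.

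A model class consists of densities $f_\theta$, $\theta\in\Omega\subset\mathbb R^k$, each defining a random process with law $P_\theta$ and expectation $E_\theta$. The mean excess of the code length $-\log g$ over $-\log f_\theta$ is

$$D_n(\theta)=E_\theta\log\frac{f_\theta(x^n)}{g(x^n)}. \tag{2.2}$$

This is well defined, possibly as $+\infty$, because the negative part of the logarithm is at most $g/f_\theta$, whose mean is at most 1.

An estimate $\hat\theta(x^n)$ is a measurable function with values in $\mathbb R^k$, and $\|\cdot\|$ is any norm on that space. Logarithms are natural. This costs nothing in Theorem 1: a change of base leaves the ratio in (3.2) unaltered, and its effect on (3.1) is absorbed by rescaling the norm.

**3. Main bound.** The only link required between the parameter and the data is that the one can be estimated from the other.

**THEOREM 1.** *Let $k\ge1$, let $\Omega$ be any subset of $\mathbb R^k$, and let $g$ and each $f_\theta$, $\theta\in\Omega$, define random processes. Suppose that there are estimates such that, for each $\theta\in\Omega$,*

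$$P_\theta\{\sqrt n\,\|\hat\theta(x^n)-\theta\|\ge\log n\}\to0. \tag{3.1}$$

*Then for all $\theta\in\Omega$ outside a set of Lebesgue measure zero,*

$$\liminf_{n\to\infty}\frac{D_n(\theta)}{(k/2)\log n}\ge1. \tag{3.2}$$

The proof is given in Appendix A.

DISCUSSION. Rissanen assumes that $\Omega$ is compact with nonempty interior and that

$$P_\theta\{\sqrt n\,\|\hat\theta(x^n)-\theta\|\ge\log n\}\le\delta(n)\ \text{ for all }\theta\in\Omega,\qquad\sum_n\delta(n)<\infty. \tag{3.3}$$

Since (3.3) implies (3.1), his theorem follows by applying Theorem 1 for each $k$. So does his bound for regular code lengths, that is, lengths $L(x^n)\ge-\log g(x^n)$, for which $E_\theta[L(x^n)+\log f_\theta(x^n)]\ge D_n(\theta)$.

The compatibility conditions are used once in the proof, to let an estimate formed from $m$ observations serve at all sample sizes from $m$ to $2m$. They cannot be omitted.

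EXAMPLE 1. Let $\Omega=[0,1]$, and let the observations be independent and normal with mean $\theta$ and variance 1. The sample mean satisfies (3.3) with $\delta(n)=2\exp(-(\log n)^2/2)$. For $2^j\le n<2^{j+1}$ put $\theta_n=2^{-j}n-1$ and $g(x^n)=f_{\theta_n}(x^n)$. These are probability densities, but they violate (2.1). For every $\theta\in\Omega$ and every $j$, some $n$ in this range has $|\theta-\theta_n|\le2^{-j}$, and then

$$D_n(\theta)=\tfrac12\,n(\theta-\theta_n)^2\le2^{-j}.$$

Hence the limit inferior in (3.2) is zero at every $\theta$.

Under the stronger assumption (3.3) we can say more.

**THEOREM 2.** *In the setting of Theorem 1, assume (3.3), and put*

$$b_n=\frac k2\log n-(k+2)\log\log n-k.$$

*Then for all $\theta\in\Omega$ outside a set of Lebesgue measure zero:*

(a) *$D_n(\theta)\ge b_n$ for all but finitely many $n$;*

(b) *with $P_\theta$-probability one, $\log[f_\theta(x^n)/g(x^n)]\ge b_n$ for all but finitely many $n$.*

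The proof is given in Appendix B.

DISCUSSION. Rissanen (1986) raised the question of a lower bound for almost all samples and left it open. Results for individual samples have since been obtained in several settings; see Dawid (1992), Weinberger, Merhav and Feder (1994) and Dębowski (2009). The interest of part (b) is that it needs nothing of the models beyond (3.3). We do not claim that the coefficient $k+2$ is the best possible.

## APPENDIX A

PROOF OF THEOREM 1. For $m\ge2$ and $\theta\in\mathbb R^k$ put

$$A_m(\theta)=\Big\{x^m:\|\hat\theta(x^m)-\theta\|<\frac{\log m}{\sqrt m}\Big\},\qquad t_m=\frac{m^{k/2}}{(\log m)^{k+2}}.$$

For a fixed string $x^m$, the points $\theta$ with $x^m\in A_m(\theta)$ form a ball of volume $v(\log m)^k m^{-k/2}$, where $v$ is the volume of the unit ball. By Tonelli's theorem,

$$\int_{\mathbb R^k}t_m\,Q(A_m(\theta))\,d\theta=\frac{v}{(\log m)^2}. \tag{A.1}$$

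The right side is summable over $m=2,4,8,\ldots$. Along these $m$, therefore, the series $\sum t_mQ(A_m(\theta))$ is integrable, and so for almost every $\theta$ it converges and its terms tend to zero. Fix such a $\theta$ in $\Omega$.

For $n\ge m$, let $h(x^n)$ equal $t_m$ if $x^m\in A_m(\theta)$ and 1 otherwise. Apply $\log y\ge1-1/y$ to $y=f_\theta/(hg)$ and take the mean. By compatibility,

$$D_n(\theta)\ \ge\ E_\theta\log h+1-\int hg\,dx^n\ \ge\ P_\theta(A_m(\theta))\log t_m-t_m\,Q(A_m(\theta)). \tag{A.2}$$

Take for $m$ the largest power of 2 not exceeding $n$, and let $n\to\infty$. Then $P_\theta(A_m(\theta))\to1$ by (3.1), the last term tends to zero by the choice of $\theta$, and $\log t_m\sim(k/2)\log n$ because $n/2<m\le n$. This is (3.2). □

## APPENDIX B

PROOF OF THEOREM 2. We keep the notation of Appendix A. For $j\ge1$ let $m_j$ minimize $\delta(m)$ over $2^j\le m<2^{j+1}$, so that $\delta(m_j)\le2^{-j}\sum_n\delta(n)$. Since $\sum_j(\log m_j)^{-2}<\infty$, (A.1) shows that

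$$\sum_j t_{m_j}Q(A_{m_j}(\theta))<\infty \tag{B.1}$$

for almost every $\theta$. Fix such a $\theta$ in $\Omega$. If $2^{j+1}\le n<2^{j+2}$, then $m_j<n<4m_j$, and hence

$$\log t_{m_j}\ge\frac k2\log\frac n4-(k+2)\log\log n=b_n+k(1-\log2). \tag{B.2}$$

For these $n$, (A.2) and (3.3) give

$$D_n(\theta)\ge\log t_{m_j}-\delta(m_j)\,|\log t_{m_j}|-t_{m_j}Q(A_{m_j}(\theta)).$$

The second term is $O(j2^{-j})$, and the third tends to zero by (B.1). As $1-\log2>0$, part (a) follows from (B.2).

For part (b) we use the first passage argument of Ville (1939). Fix $m\ge2$. For $n\ge m$, let $B_n$ be the event that $x^m\in A_m(\theta)$ and that $n$ is the first index, from $m$ on, at which $f_\theta(x^n)\le t_m\,g(x^n)$. This event is determined by $x^n$, so integrating the last inequality over it gives $P_\theta(B_n)\le t_mQ(B_n)$. The events $B_n$ are disjoint and contained in $A_m(\theta)$. Summing over $n$, and adding the probability of the complement of $A_m(\theta)$, we get

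$$P_\theta\{f_\theta(x^n)\le t_m\,g(x^n)\text{ for some }n\ge m\}\le t_mQ(A_m(\theta))+\delta(m).$$

The right side is summable along the sequence $m_j$. By the Borel–Cantelli lemma it is almost surely true, for all large $j$, that $f_\theta(x^n)>t_{m_j}\,g(x^n)$ for every $n\ge m_j$. Together with (B.2) this proves part (b). □
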